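\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\BL}{\mathrm{BL}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Polynomial Time-Scale Separation in Nonsmooth Extremum Seeking with Randomly Chosen Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Extremum seeking (ES) with rationally independent frequencies and matched demodulation follows the gradient flow of a smoothed objective, even when the objective is only locally Lipschitz. The known proof has the perturbation fill an $n$-dimensional cube, which takes a time exponential in $n$. We show that filling can be dispensed with. Fix a static objective and an initial estimate whose smoothed gradient trajectory has finite length and finite disturbance gain, as happens when the smoothed objective is strongly convex. For most frequency vectors, a time-scale separation polynomial in $n$ and the problem data keeps the estimate near that trajectory forever, for all initial times and phases. With a modified demodulator, this holds for sawtooth perturbations and locally Lipschitz objectives, and for sinusoidal perturbations and differences of convex functions. The main tool is a quantitative Kronecker--Weyl theorem derived from a finite-field Kakeya bound. For a given Lipschitz function on the $n$-torus and most directions, time averages from \emph{all} starting points reach a fixed accuracy in time $n^{1+o(1)}$, and the exponent one is optimal. In the sawtooth design, no single frequency vector can give a polynomial guarantee for all initial estimates at once. We show that most cycles of polynomially many frequency vectors do, for both waveforms.
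\end{abstract}

\section{Introduction}
We study the extremum seeking (ES) law
\begin{equation}
 \dot{\hat x}=-kJ\bigl(\hat x+S(t)\bigr)M(t),\qquad \hat x\in\R^n,
 \label{eq:ES}
\end{equation}
in which the $i$th component of the perturbation $S$ has amplitude $a$ and frequency $\omega\hat\omega_i$. Williams \cite{williams} recently showed how to make this law work for a locally Lipschitz objective $J$. If the $\hat\omega_i$ are rationally independent and the demodulator $M$ is matched to $S$, then the Kronecker--Weyl theorem identifies the averaged system as the gradient flow of a smoothed objective $J_a$. Global asymptotic stability of that flow gives practical stability of \eqref{eq:ES} once $\varepsilon=k/\omega$ is below a threshold $\varepsilon^*$.

Convergence takes on the order of $1/\varepsilon$ perturbation cycles, so $1/\varepsilon^*$ measures the cost of the method. No estimate of it is given in \cite{williams}, where a slowdown with the dimension is anticipated because a larger region has to be explored. Indeed, the $n$ phases need exponentially many cycles to come close to every point of their torus. If such exploration were necessary, the method would be limited to a few parameters.

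We prove that, for a given objective and initial estimate with a robust smoothed trajectory, it is not necessary. The $n$ frequencies are drawn once, uniformly from $[1,2]$, and the controller is deterministic afterward. For the designs specified below, with probability at least $1-p$, the estimate stays within $\nu$ of the smoothed trajectory for all time as soon as
\[
 \frac{\omega}{k}\ \geq\ \Bigl(n+a+\frac1a+L+\Gamma+\frac1\nu+\frac1p\Bigr)^{C}.
\]
Here $L$ bounds $J$ and its Lipschitz constant near the trajectory, $\Gamma$ bounds the length and disturbance gain of the trajectory, and $C$ is an absolute constant.

\subsection{Literature}
The classical stability theory of ES \cite{krstic,tan} concerns smooth objectives. Nonsmooth objectives have been treated by nonlinear programming \cite{teel}, by repeatedly sampled random directions \cite{suttner}, and by nonsmooth higher-order averaging \cite{abdelfattah}. Spatial smoothing by deterministic perturbations appears in \cite{suttner2} and \cite{williams}. The latter is the closest work, and we take the architecture and the matching principle from it. Explicit frequency bounds are available for quadratic maps \cite{zhu}. For a stochastic form of bounded ES, \cite{scheinker} gives finite-horizon error estimates, discusses their dependence on the dimension, and reports experiments on nonsmooth costs with 256 parameters. We know of no earlier infinite-horizon guarantee, polynomial in $n$, for ES with $n$ fixed frequencies on nonsmooth objectives.

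Zeroth-order methods that draw a fresh direction at every step have polynomial complexity on Lipschitz objectives \cite{flaxman,lin}. Deterministic methods need exponentially many queries to find approximate stationary points in the worst case \cite{kornowski,ding}. A bank of $n$ oscillators supplies no fresh samples, so the arguments for randomized methods do not apply to it.

Filling times of linear flows on tori are reviewed in \cite{dumas}. Beck \cite{beck1,beck2} discovered that equidistribution with respect to \emph{one} test set is fast for most directions, with dimension-free bounds. There the starting point is fixed before the direction is drawn, whereas we need all starting points simultaneously. Over finite fields, Dhar and Dvir \cite{dhar} proved a statement of this kind: for most subspaces of suitable dimension, all translates meet a given set in nearly the expected number of points. See \cite{lund} for refinements. Their theorem suggested our approach. Our only nonelementary ingredient is the Kakeya bound of Kopparty, Lev, Saraf, and Sudan \cite{klss}, which builds on Dvir's polynomial method \cite{dvir} and was earlier applied to lattice coverings in \cite{orw}.

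\subsection{Contributions}
\begin{enumerate}
\item We prove a Kronecker--Weyl theorem for one Lipschitz test function and most directions that is uniform in the starting point and has a polynomial averaging time. For fixed accuracy and Lipschitz constant the time is $n^{1+o(1)}$, and order $n/\log n$ can be necessary (Theorem~\ref{thm:KW}).
\item For a given objective and initial estimate with a robust smoothed trajectory, we prove tracking for all time under a polynomial time-scale separation, for most frequency vectors. The result covers locally Lipschitz objectives with a sawtooth perturbation, and differences of convex functions with a sinusoidal one (Theorem~\ref{thm:main}).
\item We show that, for the sawtooth design, covering a whole ball of initial estimates with one frequency vector can require exponential separation (Proposition~\ref{prop:lower}). For either waveform and any given locally Lipschitz objective, most cycles of polynomially many frequency vectors average accurately on the whole ball. Under an outward-pointing condition, this gives semiglobal practical stability with polynomial separation (Theorem~\ref{thm:cycle}).
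\end{enumerate}

\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $e_j$ for the coordinate vectors, $s_+=\max\{s,0\}$, and $\psi(s)=\min\{1,(2-s)_+\}$. Phases are measured in cycles. The torus $\T^n=\R^n/\Z^n$ carries its uniform probability measure and the distance induced by $\|\cdot\|_\infty$. A function $f$ on $\T^n$ has mean $\bar f$, and $\|f\|_{\BL}$ is the larger of $\sup|f|$ and its Lipschitz constant. For vector-valued $f$, $\|f\|_{\BL}$ is the sum of these norms over the components. The field with $q$ elements is $\F_q$, and $\E_x$ denotes a uniform average over $x$. The letter $C$ denotes positive absolute constants that may change from line to line.

\section{A Motivating Discussion}
\label{sec:motivation}
For a continuous scalar or vector function $f$ on $\T^n$ and a frequency vector $\xi$, define the averaging error
\begin{equation}
 D_T(f,\xi):=\sup_{\theta\in\T^n}
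 \Bigl\|\frac1T\int_0^T f(\theta+\tau\xi)\dd\tau-\bar f\Bigr\|.
 \label{eq:D}
\end{equation}
This is a seminorm in $f$. It is unchanged when $f$ is translated, and it is at most $2\sup\|f\|$. The Kronecker--Weyl theorem says that it tends to zero as $T\to\infty$ if $\xi$ is rationally independent.

In the worst case over $f$, the convergence is exponentially slow. Let $\xi\in[1,2]^n$, and let $f$ be the distance to the segment $\{\tau\xi:0\le\tau\le T\}$. The set $\{f\le1/8\}$ is covered by at most $8T+1$ cubes of side $1/2$. Since $f$ vanishes on the segment,
\[
 D_T(f,\xi)\ge\bar f\ge\tfrac1{16}\quad\text{whenever }8T+1\le2^{n-1}.
\]

This $f$ was built from $\xi$, whereas an objective is normally given before the frequencies are selected. We therefore fix $f$ first and draw $\xi$ at random. Two difficulties remain.

The first is the supremum in \eqref{eq:D}. A controller that runs forever along a dense orbit starts an averaging window near every phase, including the worst phase for its own frequencies. We must exclude a set of biased values of $f$ that contains most of a long segment in each of many directions. This is a Kakeya problem.

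The second is feedback. The function being averaged depends on $\hat x$, and $\hat x$ depends on $\xi$. Even a small ball of possible estimates has exponentially many distinguishable points, too many for a union bound. We will reduce such a ball to $n+2$ fixed test functions. For the sawtooth, the reduction uses the supremum in \eqref{eq:D} a second time, because a displacement of the estimate acts as a shift of the phases.

\section{Preliminaries}
\subsection{Kakeya Sets over Finite Fields}
\begin{theorem}[{\cite[Theorem~1]{klss}}]
\label{thm:klss}
Let $N\ge r\ge1$. If $K\subset\F_q^N$ contains a translate of every $r$-dimensional subspace, then
\[
 |K|\,q^{-N}\ge\bigl(1+(q-1)q^{-r}\bigr)^{-N}.
\]
\end{theorem}
In particular, $K$ has density at least $\exp(-Nq^{1-r})$. A tensor-power argument, given in Appendix~\ref{app:flats}, turns this into an inequality for functions.

\begin{lemma}
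\label{lem:flats}
Let $N\ge r\ge1$ and $g:\F_q^N\to\R$. With $V$ uniform in $\F_q^{N\times r}$ and $c$ uniform in $\F_q^r$,
\begin{equation}
 \E_V\max_{x}\E_c\,g(x+Vc)\le\ln\E_x e^{g(x)}+Nq^{1-r}.
 \label{eq:flats}
\end{equation}
\end{lemma}

\subsection{Averages over Part of a Subspace}
A real orbit will follow only a small part of a finite-field subspace. We handle this by treating the parameter $c$ as $r$ additional coordinates.

\begin{lemma}
\label{lem:box}
Let $q\ge3$, let $I\subset\F_q^r$ be nonempty, and let $F:\F_q^n\to[-1,1]$. With $V$ uniform in $\F_q^{n\times r}$,
\[
 \E_V\max_x\bigl|\E_{c\in I}F(x+Vc)-\E F\bigr|\le8\sqrt{(n+r)q/|I|}.
\]
\end{lemma}
\begin{proof}
Put $\lambda=\sqrt{(n+r)q/|I|}$. We may assume $\lambda\le1$. Let $F_0=F-\E F$, $\beta=|I|q^{-r}$, and
\[
 \alpha=\E_V\max_x\E_{c\in I}F_0(x+Vc).
\]
The maximum is nonnegative because the average over $x$ is zero. On $\F_q^n\times\F_q^r$, set $g(x,c)=\lambda F_0(x)\mathbf 1_I(c)$. Hoeffding's lemma gives $\E e^{\lambda F_0}\le e^{\lambda^2/2}\le1+\lambda^2$, so $\ln\E e^g\le\beta\lambda^2$. Also $(n+r)q^{1-r}=\beta\lambda^2$. The right side of \eqref{eq:flats}, with $N=n+r$, is thus at most $2\beta\lambda^2$.

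Split the random matrix in \eqref{eq:flats} into an upper block $V'$ and a lower $r\times r$ block $U$. The block $U$ is invertible with probability at least $1-\sum_{j\ge1}q^{-j}\ge1/2$. Given such a $U$, the matrix $V=V'U^{-1}$ is uniform, and the affine subspace through $(x,0)$ is $\{(x+Vc,c):c\in\F_q^r\}$. The mean of $g$ on it is $\lambda\beta\,\E_{c\in I}F_0(x+Vc)$. For singular $U$, the maximum in \eqref{eq:flats} is at least $\E g=0$. Hence $\lambda\beta\alpha/2\le2\beta\lambda^2$, that is, $\alpha\le4\lambda$. Adding the same bound for $-F$ proves the lemma.
\end{proof}

\section{A Kronecker--Weyl Theorem with Polynomial Averaging Time}
\begin{theorem}[Uniform Averaging in Polynomial Time]
\label{thm:KW}
Let $n\ge1$.
\begin{enumerate}
\item Let $f:\T^n\to[-1,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, let $0<\eta\le1$, and let $r\ge2$ be an integer. If $\xi$ is uniform on $[1,2]^n$ and
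\begin{equation}
 T\ge n^{r/(r-1)}\,(21r\Lambda/\eta)^{r+6},
 \label{eq:T}
\end{equation}
then $\E\,D_T(f,\xi)\le\eta$.
\item There is an $8$-Lipschitz $f:\T^n\to[0,1]$ such that $D_T(f,\xi)\ge1/2$ for all $\xi\in[1,2]^n$ and all $0<T\le\frac18\lfloor n/\lceil\log_2(2n)\rceil\rfloor$.
\end{enumerate}
\end{theorem}
Since $r$ is arbitrary, the time in part~1 is $n^{1+o(1)}$ for fixed $\Lambda$ and $\eta$. Part~2 shows that the exponent one cannot be lowered.

\begin{proof}
1) Take a prime $q\ge3$ and an integer $1\le b\le q$, to be selected below. Expand the frequencies in base $q$:
\[
 \xi=(1,\dots,1)^\top+\sum_{j\ge1}V_jq^{-j}.
\]
The digit vectors $V_j\in\{0,\dots,q-1\}^n$ are independent and uniform, so $V=[V_1\ \cdots\ V_r]$ is uniform in $\F_q^{n\times r}$. On $\T^n$, the point $q^{j-1}\xi$ is within $1/q$ of $V_j/q$.

For $c\in I:=\{0,\dots,b-1\}^r$, define the time
\[
 t(c)=\sum_{j=1}^r c_jq^{j-1}\in[0,bq^{r-1}].
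\]
Each $\theta\in\T^n$ is within $1/q$ of a grid point $x/q$. For that $x$ and every $c\in I$,
\[
 \dist\Bigl(\theta+t(c)\xi,\ \frac{x+Vc}{q}\Bigr)\le\frac{1+r(b-1)}{q}.
\]
The function $F(x)=f(x/q)$ is well defined on $\F_q^n$, and $|\E F-\bar f|\le\Lambda/q$. Since $2+r(b-1)\le rb$, we obtain
\begin{multline*}
 \sup_\theta\bigl|\E_{c\in I}f(\theta+t(c)\xi)-\bar f\bigr|\\
 \le\max_x\bigl|\E_{c\in I}F(x+Vc)-\E F\bigr|+\frac{\Lambda rb}{q}.
\end{multline*}
Replacing $\tau$ by $\tau+t(c)$ in \eqref{eq:D} changes the time average by at most $2t(c)/T$. Average this replacement over $c\in I$, and use the last display at each phase $\theta+\tau\xi$. Lemma~\ref{lem:box} then gives
\begin{equation}
 \E\,D_T(f,\xi)\le8\sqrt{\frac{(n+r)q}{b^r}}+\frac{\Lambda rb}{q}+\frac{2bq^{r-1}}{T}.
 \label{eq:three}
\end{equation}

Now set $Y=r\Lambda/\eta$, $Z=\lceil3Y\rceil\le4Y$, and
\[
 X=1152(n+r)Z/\eta^2,\qquad b=\lceil X^{1/(r-1)}\rceil.
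\]
By Bertrand's postulate there is a prime $q\in[Zb,2Zb]$. With these choices, the first two terms of \eqref{eq:three} are each at most $\eta/3$. Moreover $X\le9216\,nY^3\le n(21Y)^3$, so
\begin{align*}
 6bq^{r-1}/\eta&\le(8Y)^rb^r\le(16Y)^rX^{r/(r-1)}\\
 &\le n^{r/(r-1)}(21Y)^{r+6}.
\end{align*}
Under \eqref{eq:T}, the third term is therefore at most $\eta/3$ as well.

2) We use a continuous version of the tribes function \cite{benor}. Let $l=\lceil\log_2(2n)\rceil$ and $K=\lfloor n/l\rfloor$. Choose $K$ disjoint blocks $\theta^{(1)},\dots,\theta^{(K)}$ of $l$ coordinates each, and put
\[
 f(\theta)=\max_{j\le K}\psi\bigl(8\dist(\theta^{(j)},0)\bigr).
\]
Each term is supported on a set of measure $2^{-l}$, so $\bar f\le1/2$. Given $\xi$, start from $\theta^{(j)}=-\tau_j\xi^{(j)}$, where $\tau_j=(j-\frac12)/8$. The $j$th term then equals one for $|\tau-\tau_j|\le1/16$. Thus $f(\theta+\tau\xi)=1$ for $0\le\tau\le K/8$.
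\end{proof}

We will use the case $r=2$, $\Lambda=1$. Rescaling, summing over components, and using $D_T\le2\sup\|f\|$ for small $T$, we get
\begin{equation}
 \E\,D_T(f,\xi)\le84\,\|f\|_{\BL}\,(n^2/T)^{1/8},\qquad T>0.
 \label{eq:KW}
\end{equation}

\section{Extremum Seeking Design}
Let $\phi:\R\to[-1,1]$ be a Lipschitz $1$-periodic waveform, applied to vectors componentwise. Let $v$ and $w$ be smooth and $1$-periodic, with $w\ge0$, $\int_0^1w=1$, and $w=v\phi'$ almost everywhere. Define
\[
 W(\theta)=\prod_{j}w(\theta_j),\qquad m_i(\theta)=-v'(\theta_i)\prod_{j\ne i}w(\theta_j).
\]
The signals in \eqref{eq:ES} are
\begin{equation}
 S(t)=a\phi(\theta(t)),\qquad M(t)=\frac1a\,m(\theta(t)),
 \label{eq:signals}
\end{equation}
where, until Section~\ref{sec:cycle},
\begin{equation}
 \theta(t)=\varphi+\omega\hat\omega t,\qquad\varphi\in\T^n.
 \label{eq:phase}
\end{equation}

The sinusoidal design of \cite{williams} is the case $\phi(s)=\sin2\pi s$, $w(s)=2\cos^22\pi s$. Its demodulator has size $2^n/a$, and our polynomial bounds do not apply to it. We use flatter weights. In both of the following designs, $c_n$ normalizes $w$ to have mean one.

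\emph{Sinusoidal design.} Take $\phi(s)=\sin2\pi s$, $\zeta=1/(2n)$, and
\[
 v(s)=\frac{c_n}{2\pi}\,\frac{\cos2\pi s}{\cos^22\pi s+\zeta^2},\qquad w=v\phi'.
\]
Here $1/c_n=1-\zeta/\sqrt{1+\zeta^2}$.

\emph{Sawtooth design.} Let $h=1/(12n)$. Take $\phi(s)=2s$ for $|s|\le\frac12-h$, with an affine return on $[\frac12-h,\frac12+h]$. Fix once and for all a smooth $\chi:\R\to[0,1]$ that vanishes on $(-\infty,2]$ and equals one on $[3,\infty)$. Take
\[
 w(s)=c_n\chi\bigl(\dist(s,\tfrac12+\Z)/h\bigr),\qquad v=w/2.
\]
Here $1/c_n\ge1-6h$. The demodulator is off while any channel is returning.

In both designs $w\le c_n\le1+1/n$, so a product of at most $n$ values of $w$ is at most $e$. The Lipschitz constant of $\phi$ is at most $Cn$, and the derivatives of $v$ and $w$ up to order three are at most $Cn^4$. Consequently $m$ and its partial derivatives up to order two are bounded by $(2n)^C$.

Given a closed ball $\B\subset\R^n$, write $\B_a=\B+[-2a,2a]^n$.

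\begin{assumption}[Objective Bounds]
\label{ass:lip}
The objective $J:\R^n\to\R$ is locally Lipschitz. On $\B_a$, both $|J|$ and the Lipschitz constant of $J$ are at most $L$.
\end{assumption}

The next assumption is used only for the sinusoidal design with a single frequency vector. For a suitable $L$, it holds for convex functions, functions with Lipschitz gradient, and finite sums, maxima, and minima of these.

\begin{assumption}[Difference of Convex Functions]
\label{ass:dc}
On $\B_a$, $J=J_1-J_2$ with $J_1$ and $J_2$ convex and $L$-Lipschitz.
\end{assumption}

\section{Averaging Analysis}
We first identify the averaged field. We then bound the averaging error uniformly on a small ball of estimates, and finally relate that error to the closed loop over one window.

\subsection{The Averaged Field}
Define
\begin{align*}
 G(x,\theta)&=a^{-1}J(x+a\phi(\theta))\,m(\theta),\\
 J_a(x)&=\int_{\T^n}J(x+a\phi(\theta))W(\theta)\dd\theta.
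\end{align*}
Thus $J_a(x)$ is a probability average of $J$ over $x+[-a,a]^n$. In slow time $s=k(t-t_0)$, with $\tilde x(s)=\hat x(t)$ and $\tilde\theta(s)=\theta(t)$, the closed loop is
\begin{equation}
 \tilde x'=-G(\tilde x,\tilde\theta(s)).
 \label{eq:slow}
\end{equation}
The matching identity of \cite{williams} takes the form
\begin{equation}
 \int_{\T^n}G(x,\theta)\dd\theta=\nabla J_a(x).
 \label{eq:match}
\end{equation}
For smooth $J$, it follows by integrating the $i$th component by parts in $\theta_i$ and using $v\phi'=w$. A continuous $J$ is a locally uniform limit of smooth functions. Along this limit, both $J_a$ and the left side of \eqref{eq:match} converge locally uniformly, so $J_a$ is $C^1$ and the identity persists.

\subsection{Uniform Averaging on a Small Ball}
Call a quantity \emph{polynomially bounded} if it is at most $(n+a+1/a+L)^C$.

\begin{lemma}
\label{lem:local}
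There is an absolute constant $C_0$ such that the following hold under Assumption~\ref{ass:lip}, with $A=(n+a+1/a+L)^{C_0}$.
\begin{enumerate}
\item For either design and $x\in\B$, $\|G(x,\cdot)\|_{\BL}\le A$. The maps $G(\cdot,\theta)$ and $\nabla J_a$ are $A$-Lipschitz on $\B$.
\item Use the sawtooth design, or the sinusoidal design under Assumption~\ref{ass:dc}. Suppose that $0<\rho\le1/A$ and that the ball of radius $\rho$ about $x$ lies in $\B$. For $\xi$ uniform on $[1,2]^n$ and $T>0$,
\[
 \E\Bigl(\sup_{\|\delta\|\le\rho}D_T\bigl(G(x+\delta,\cdot),\xi\bigr)-A\rho^{3/2}\Bigr)_+\le AT^{-1/8}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 follows from \eqref{eq:match} and the bounds on $\phi$ and $m$. For part~2, a large $C_0$ ensures $\rho\le\min\{1,2ah,a/\sqrt n\}$. We will construct vector functions $g_0,\dots,g_n$ and a scalar function $g_*$, all independent of $\delta$ and with polynomially bounded $\BL$ norms, such that $\bar g_*/\rho^{3/2}$ is polynomially bounded and
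\begin{equation}
 G(x+\delta,\theta)=\sum_{j=0}^n\alpha_jg_j(\theta+\sigma)+E_\delta(\theta),\quad\|E_\delta\|\le g_*.
 \label{eq:expand}
\end{equation}
Here $\alpha_j\in[-1,1]$ and $\sigma\in\R^n$ depend on $\delta$ but not on $\theta$.

This suffices. Indeed, $D_T(E_\delta,\xi)\le D_T(g_*,\xi)+2\bar g_*$, so translation invariance gives
\[
 D_T\bigl(G(x+\delta,\cdot),\xi\bigr)\le2\bar g_*+D_T(g_*,\xi)+\sum_{j=0}^nD_T(g_j,\xi).
\]
The right side does not depend on $\delta$, and \eqref{eq:KW} bounds the expectation of its random terms. In both constructions below, $g_0=G(x,\cdot)$ and $\alpha_0=1$.

\emph{Sawtooth design.} Put $\sigma=\delta/(2a)$, so that $\|\sigma\|_\infty\le h$. If $m(\theta)\ne0$, then every $\theta_j$ has a representative with $|\theta_j|\le\frac12-2h$, and therefore $a\phi(\theta+\sigma)=a\phi(\theta)+\delta$. Hence, for all $\theta$,
\[
 G(x+\delta,\theta)=a^{-1}J\bigl(x+a\phi(\theta+\sigma)\bigr)m(\theta).
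\]
Expand the smooth factor $m(\theta)$ to first order about $\theta+\sigma$. This gives \eqref{eq:expand} with $\alpha_j=\delta_j$,
\[
 g_j(\theta)=-\frac1{2a^2}J(x+a\phi(\theta))\,\partial_jm(\theta),
\]
and $g_*$ equal to a polynomially bounded constant times $\rho^2$. The objective has not been differentiated.

\emph{Sinusoidal design.} Put $\sigma=0$, $\gamma=\sqrt n\rho\le a$, and $\alpha_j=\delta_j/\gamma$ for $j\ge1$, so that $\sum_{j\ge1}|\alpha_j|\le1$. For a function $H$ on $\B_a$ and $y\in x+[-a,a]^n$, write
\begin{align*}
 \mathsf d_jH(y)&=\tfrac12\bigl[H(y+\gamma e_j)-H(y-\gamma e_j)\bigr],\\
 \mathsf s_jH(y)&=\tfrac12\bigl[H(y+\gamma e_j)+H(y-\gamma e_j)\bigr]-H(y).
\end{align*}
If $H$ is convex, then $\mathsf s_jH\ge0$ and
\begin{equation}
 \Bigl|H(y+\delta)-H(y)-\sum_{j=1}^n\alpha_j\mathsf d_jH(y)\Bigr|\le\sum_{j=1}^n\mathsf s_jH(y).
 \label{eq:convex}
\end{equation}
For the upper bound, write $y+\delta$ as a convex combination of $y$ and the points $y+\operatorname{sgn}(\alpha_j)\gamma e_j$. For the lower bound, use $H(y+\delta)-H(y)\ge H(y)-H(y-\delta)$ and the upper bound for $-\delta$.

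Apply \eqref{eq:convex} to $J_1$ and $J_2$ at $y=x+a\phi(\theta)$. This gives \eqref{eq:expand} with
\begin{align*}
 g_j(\theta)&=a^{-1}\mathsf d_jJ(y)\,m(\theta),\\
 g_*(\theta)&=a^{-1}\sup\|m\|\sum_{j=1}^n\bigl(\mathsf s_jJ_1(y)+\mathsf s_jJ_2(y)\bigr),
\end{align*}
whose $\BL$ norms are polynomially bounded.

It remains to estimate $\bar g_*$. Let $H$ be $J_1$ or $J_2$, and freeze all coordinates of $y$ except $y_j=x_j+u$. The second derivative of $H$ in $u\in(-2a,2a)$ is a nonnegative measure $\lambda$ of mass at most $2L$, and
\[
 \mathsf s_jH(y)=\frac12\int\bigl(\gamma-|u-a\sin2\pi\theta_j|\bigr)_+\lambda(\mathrm du).
\]
The arcsine density is convex, so among intervals of a given length an end interval has the largest mass. The set where $|u-a\sin2\pi\theta_j|\le\gamma$ thus has measure at most $\frac2\pi\arcsin\sqrt{\gamma/a}\le\sqrt{\gamma/a}$. By Fubini's theorem, the mean of $\mathsf s_jH(y)$ is at most $L\gamma^{3/2}a^{-1/2}$. Hence $\bar g_*/\rho^{3/2}$ is polynomially bounded.
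\end{proof}

\subsection{One Averaging Window}
\begin{lemma}
\label{lem:window}
Let Assumption~\ref{ass:lip} hold, and consider \eqref{eq:slow} with any continuous $\tilde\theta$ and $\tilde x(s_0)=x$. Suppose that the ball of radius $A\Delta$ about $x$ lies in $\B$ and that
\[
 \Bigl\|\frac1\Delta\int_{s_0}^{s_0+\Delta}G(x,\tilde\theta(s))\dd s-\nabla J_a(x)\Bigr\|\le\eta.
\]
Then $\tilde x$ exists on $[s_0,s_0+\Delta]$. The affine function $y$ agreeing with $\tilde x$ at the two endpoints lies in $\B$ on this interval, and
\[
 \|y-\tilde x\|\le2A\Delta,\qquad\|y'+\nabla J_a(y)\|\le\eta+2A^2\Delta.
\]
\end{lemma}
\begin{proof}
The speed in $\B$ is at most $A$, so $\tilde x$ and $y$ stay within $A\Delta$ of $x$. The vector $-y'$ is the time average of $G(\tilde x(s),\tilde\theta(s))$. Replacing $\tilde x(s)$ by $x$ in this average costs at most $A^2\Delta$, and so does replacing $\nabla J_a(x)$ by $\nabla J_a(y)$.
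\end{proof}

\section{Main Result}
Fix an initial estimate $x_0$, and let $z$ solve
\begin{equation}
 z'=-\nabla J_a(z),\qquad z(0)=x_0.
 \label{eq:flow}
\end{equation}
We use the following quantitative stability hypothesis. It concerns only this trajectory, and $J_a$ may have many critical points.

\begin{assumption}[Robust Trajectory]
\label{ass:gain}
The solution $z$ exists on $[0,\infty)$, and $\B$ contains all points within distance one of it. There is $\Gamma\ge1$ such that $z$ has length at most $\Gamma$ and, for $0<d\le1/\Gamma$, every absolutely continuous $y:[0,s_1]\to\B$ with
\begin{equation}
 \|y(0)-x_0\|\le d,\qquad\|y'+\nabla J_a(y)\|\le d\ \text{ a.e.}
 \label{eq:pseudo}
\end{equation}
satisfies $\|y(s)-z(s)\|\le\Gamma d$ on $[0,s_1]$.
\end{assumption}

Appendix~\ref{app:gain} verifies this assumption in two cases. If $J_a$ is $\mu$-strongly convex with minimizer $x_a$, it holds with
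\begin{equation}
 \Gamma=1+(1+L)/\mu
 \label{eq:Gamma}
\end{equation}
on the ball of radius $\|x_0-x_a\|+1$ about $x_a$. More generally, it holds for some $\B$ and $\Gamma$ whenever $z$ converges to a point near which $J_a$ is strongly convex.

\begin{theorem}[Main Result]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumptions~\ref{ass:lip} and~\ref{ass:gain} hold. Use the sawtooth design, or the sinusoidal design under Assumption~\ref{ass:dc}. For $\nu,p\in(0,1)$, set
\[
 \Xi=n+a+\frac1a+L+\Gamma+\frac1\nu+\frac1p,\qquad\varepsilon^*=\Xi^{-C}.
\]
Then there is a set $\Omega\subset[1,2]^n$ of measure at least $1-p$, which may depend on $J$, $x_0$, and the parameters above, such that the following holds. If $\|\hat\omega-\xi\|_\infty\le\varepsilon^*$ for some $\xi\in\Omega$, and $k,\omega>0$ satisfy $k/\omega\le\varepsilon^*$, then for all $\varphi\in\T^n$ and $t_0\in\R$, every solution of \eqref{eq:ES}, \eqref{eq:signals}, \eqref{eq:phase} with $\|\hat x(t_0)-x_0\|\le\varepsilon^*$ exists for all $t\ge t_0$ and satisfies
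\begin{equation}
 \bigl\|\hat x(t)-z\bigl(k(t-t_0)\bigr)\bigr\|\le\nu,\qquad t\ge t_0.
 \label{eq:track}
\end{equation}
\end{theorem}
\begin{proof}
With $A$ from Lemma~\ref{lem:local}, set
\[
 \rho=\frac{\nu}{(8A\Gamma)^2},\qquad d=\frac{\rho}{2\Gamma},\qquad T=\Bigl(\frac{24A\Gamma^2}{p\rho^2}\Bigr)^8.
\]
Then $\rho\le1/A$ and $A\rho^{3/2}\le d/4$. A sufficiently large absolute $C$ ensures
\begin{equation}
 \varepsilon^*\le d/(8A^2T).
 \label{eq:eps}
\end{equation}

\emph{Choice of $\Omega$.} Since $z$ has length at most $\Gamma$, there are $K\le3\Gamma/\rho$ points $z_1,\dots,z_K$ on it such that every $z(s)$ is within $\rho/2$ of one of them. Let $\Omega$ consist of the $\xi\in[1,2]^n$ for which
\[
 D_T\bigl(G(z_j+\delta,\cdot),\xi\bigr)\le d/2,\qquad j\le K,\ \|\delta\|\le\rho.
\]
By Lemma~\ref{lem:local} and Markov's inequality, the complement of $\Omega$ has measure at most $4KAT^{-1/8}/d\le p$.

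Replacing $\xi\in\Omega$ by $\hat\omega$ changes each of these averaging errors by at most $AT\varepsilon^*\le d/4$. Therefore
\begin{equation}
 D_T\bigl(G(x,\cdot),\hat\omega\bigr)\le3d/4
 \label{eq:tube}
\end{equation}
for every $x$ within $\rho/2$ of a point of the trajectory. The rest of the proof is deterministic.

\emph{Induction over windows.} Let $\Delta=(k/\omega)T$. During a slow-time interval of length $\Delta$, the phase traverses a segment $\theta+\tau\hat\omega$, $0\le\tau\le T$. By \eqref{eq:eps}, $2A^2\Delta\le d/4$.

Let $y$ interpolate $\tilde x$ linearly between the times $i\Delta$. We claim that, for each $i\ge0$, $y$ is defined on $[0,i\Delta]$, lies in $\B$, and satisfies \eqref{eq:pseudo}. For $i=0$ this follows from $\varepsilon^*\le d$. If it holds for $i$, Assumption~\ref{ass:gain} gives
\[
 \|\tilde x(i\Delta)-z(i\Delta)\|\le\Gamma d=\rho/2.
\]
Thus \eqref{eq:tube} holds at $x=\tilde x(i\Delta)$, and the ball of radius $A\Delta$ about $x$ lies in $\B$. Because \eqref{eq:tube} covers every starting phase, Lemma~\ref{lem:window} applies with $\eta=3d/4$. This proves the claim for $i+1$.

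Finally, for all $s\ge0$,
\[
 \|\tilde x(s)-z(s)\|\le2A\Delta+\Gamma d\le\rho\le\nu.\qedhere
\]
\end{proof}

When $J_a$ is $\mu$-strongly convex, \eqref{eq:track} gives
\begin{equation}
 \|\hat x(t)-x_a\|\le e^{-\mu k(t-t_0)}\|x_0-x_a\|+\nu.
 \label{eq:exp}
\end{equation}
With $k/\omega=\varepsilon^*$, the estimate therefore enters the $2\nu$-ball about $x_a$ after a number of perturbation cycles polynomial in $\Xi$, and never leaves it.

\begin{remark}
The frequencies may be rounded to $O(\log\Xi)$ binary digits. The perturbation is then periodic, with a period of polynomially many cycles. If $\Xi$ is polynomial in $n$, the covering estimate of Section~\ref{sec:motivation} shows that the phase comes within $1/8$ of only an exponentially small part of $\T^n$, even over infinite time. The bound \eqref{eq:track} holds nevertheless. For the present designs, this confirms the expectation in \cite[Remark~2]{williams} that finite-precision frequencies suffice.
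\end{remark}

\begin{remark}
The exponent $C$ produced by the proof is large. The theorem separates polynomial from exponential cost and is not meant as a tuning rule. For a general nonconvex $J_a$, the gain $\Gamma$ can itself be large, for example when $z$ passes close to a saddle.
\end{remark}

\section{Uniformity in the Initial Estimate}
The qualitative theorem of \cite{williams} uses one frequency vector for a whole ball of initial estimates. We show that this uniformity can have exponential cost, and then remove that cost by cycling the frequencies.

\subsection{Why One Frequency Vector Is Not Enough}
\begin{proposition}
\label{prop:lower}
Use the sawtooth design with $a=1$. For each $n$ there is an objective $J$ with the following properties.
\begin{enumerate}
\item The function $J_a$ is $1$-strongly convex, and the origin is the unique minimizer of both $J$ and $J_a$. Assumption~\ref{ass:lip} holds with $L=Cn^6$ on the ball of radius $8\sqrt n+2$ about the origin.
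\item For every $\hat\omega\in[0,2]^n$ there is $x_0$ with $8\le\|x_0\|\le8\sqrt n$ such that, for all $k,\omega>0$, the solution with $\varphi=0$ and $\hat x(0)=x_0$ satisfies
\[
 \hat x(t)=x_0\quad\text{for }0\le\omega t\le2^n/(Cn^5).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sigma\in(0,1/4)$. For nonzero $\ell\in\{-1,0,1\}^n$ and $\|u\|_\infty\le2$, define
\[
 \Psi(8\ell+u)=\psi(\|u\|_\infty)\,\psi\bigl(\dist(\ell^\top u/2,\Z)/\sigma\bigr),
\]
and let $\Psi=0$ outside these cubes. Put $Q(y)=\|y\|^2-100n$ and $J=(1-\Psi)Q$. On the support of $\Psi$ we have $-100n\le Q\le0$. Hence $J\ge Q$, with equality near the origin, and the origin is the unique minimizer of $J$.

Since $W$ is even, $J_a=Q-P+\text{const}$, where
\[
 P(x)=\int_{[-1/2,1/2]^n}(\Psi Q)(x+2\theta)W(\theta)\dd\theta.
\]
The cube $x+[-1,1]^n$ meets at most one cube $8\ell+[-2,2]^n$, and $\ell^\top\theta$ is uniformly distributed modulo one. The integrand therefore vanishes outside a set of measure $4\sigma$. The weight $W$ is smooth, vanishes near the boundary, and has second partial derivatives bounded by $Cn^2$. Moving two derivatives onto $W$ gives $\|\nabla^2P\|\le Cn^4\sigma$. Choose $\sigma=1/(Cn^4)$ so that this is at most one. Then $\nabla^2J_a\succeq I$, and $\nabla J_a(0)=0$ because $P$ vanishes near the origin. The Lipschitz constant of $\Psi$ is at most $1+\sqrt n/\sigma$, which gives the bound on $L$.

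The $2^n$ subset sums of the components of $\hat\omega$ lie in $[0,2n]$. Two of them differ by at most $n2^{2-n}$, so some nonzero $\ell\in\{-1,0,1\}^n$ has $|\ell^\top\hat\omega|\le n2^{2-n}$. Take $x_0=8\ell$ and $0\le\tau\le\sigma2^{n-2}/n$. If $m(\tau\hat\omega)\ne0$, then $u=\phi(\tau\hat\omega)$ satisfies $u/2\equiv\tau\hat\omega$ modulo $\Z^n$. Thus $\dist(\ell^\top u/2,\Z)\le\sigma$, and $J(x_0+u)=0$. The right side of \eqref{eq:ES} therefore vanishes at $x_0$ for all these $\tau=\omega t$. Uniqueness of solutions completes the proof.
\end{proof}

For this objective, the bound $\|\hat x(t)\|\le e^{-kt}\|\hat x(0)\|+1$ can hold for all $\|\hat x(0)\|\le8\sqrt n$ only if $k/\omega\le Cn^52^{-n}$, whichever $\hat\omega\in[0,2]^n$ is used. For each individual initial estimate in that ball, Theorem~\ref{thm:main} gives a polynomial threshold. So the dependence of $\Omega$ on $x_0$ cannot be removed from the theorem.

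\subsection{Cycling Through Several Frequency Vectors}
\label{sec:cycle}
Choose $\xi^1,\dots,\xi^N\in[1,2]^n$ and a dwell time $T$. Replace \eqref{eq:phase} by a continuous phase, with arbitrary initial value, that obeys
\begin{equation}
 \dot\theta=\omega\xi^j\quad\text{when }\omega t\in[(j-1)T,jT)+NT\Z.
 \label{eq:cycle}
\end{equation}
The phases are never reset, so the phase at the start of a dwell interval depends on all the frequency vectors. Theorem~\ref{thm:KW} makes this dependence harmless, and the usual covering argument for sample averages \cite{shapiro} then applies.

\begin{theorem}[Cyclic Frequencies]
\label{thm:cycle}
There is an absolute constant $C$ with the following property. Use either design, and let Assumption~\ref{ass:lip} hold on a ball $\B$ with center $x_c$ and radius $R\ge2$. For $d,p\in(0,1)$, put
\[
 \Xi=n+a+1/a+L+R+1/d+1/p.
\]
There are $N,T\le\Xi^C$ and a set of lists $(\xi^1,\dots,\xi^N)$ of measure at least $1-p$ such that, for these lists and $0<k/\omega\le\Xi^{-C}$, the following hold for all solutions of \eqref{eq:ES}, \eqref{eq:signals}, \eqref{eq:cycle} and all $t_0$.
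\begin{enumerate}
\item If $\|\tilde x-x_c\|\le R-1$ on $[0,s_1]$, there is a piecewise affine $y:[0,s_1]\to\B$ with $y(0)=\tilde x(0)$,
\[
 \|y-\tilde x\|\le d,\qquad\|y'+\nabla J_a(y)\|\le d\ \text{ a.e.}
\]
\item Let $\nu\in(0,1)$ and $\mu>0$ satisfy $d\le\nu\min\{1,\mu\}/2$. Suppose that
\begin{equation}
 (x-x_c)^\top\nabla J_a(x)\ge\mu\|x-x_c\|^2
 \label{eq:outward}
\end{equation}
whenever $\nu/2\le\|x-x_c\|\le R$. Then every solution with $\|\hat x(t_0)-x_c\|\le R-2$ satisfies, for all $t\ge t_0$,
\[
 \|\hat x(t)-x_c\|\le e^{-\mu k(t-t_0)}\|\hat x(t_0)-x_c\|+\nu.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $T=n^2(672A/d)^8$. By \eqref{eq:KW}, for $x\in\B$ and uniform $\xi$, the random variable $D_T(G(x,\cdot),\xi)\in[0,2A]$ has mean at most $d/8$. Choose a $d/(16A)$-net of $\B$ with $K\le(1+32AR/d)^n$ points, and set
\[
 N=\bigl\lceil128A^2d^{-2}\bigl(1+\ln(K/p)\bigr)\bigr\rceil.
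\]
Both $N$ and $T$ are at most $\Xi^C$. Draw the $\xi^j$ independently and uniformly, and define
\[
 U(x)=\frac1N\sum_{j=1}^ND_T\bigl(G(x,\cdot),\xi^j\bigr).
\]
By Hoeffding's inequality, $U(x)>d/4$ has probability at most $\exp(-Nd^2/(128A^2))\le p/K$. So, with probability at least $1-p$, $U\le d/4$ on the net. Since $U$ is $2A$-Lipschitz, we then have $U\le3d/8$ on $\B$.

Any interval of length $NT$ in the variable $\omega t$ consists of $N-1$ complete dwell intervals with distinct indices and a remainder of total length $T$. For every $x\in\B$, the average of $G(x,\theta(t))$ over such an interval thus differs from $\nabla J_a(x)$ by at most $U(x)+2A/N\le d/2$. For large $C$, the slow-time length $\Delta=(k/\omega)NT$ is at most $d/(4A^2)$. Applying Lemma~\ref{lem:window} to successive windows proves part~1.

For part~2, let $\varrho=\|y-x_c\|$. By \eqref{eq:outward}, almost everywhere on $\{\varrho>\nu/2\}$,
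\[
 \varrho'\le-\mu\varrho+d\le-\mu(\varrho-\nu/2).
\]
Hence $\varrho(s)\le e^{-\mu s}\varrho(0)+\nu/2$. Together with $\|y-\tilde x\|\le\nu/2$, this gives the asserted bound as long as $\|\tilde x-x_c\|\le R-1$. That bound is strictly below $R-1$, so it holds for all time.
\end{proof}

\section{Examples}
We consider $n$-dimensional versions of the two problem classes simulated in \cite{williams}.

\subsection{Exact Penalty Functions}
Let $J$ be a $\mu$-strongly convex function plus finitely many convex penalties, with minimizer $x^*$, and use the sinusoidal design. Let $L$ bound $|J|$ and its Lipschitz constant on the ball of radius $\|x_0-x^*\|+5$ about $x^*$. Choose
\[
 a=\min\{1,\mu\nu^2/(2L)\}/\sqrt n.
\]
The function $J_a$ is $\mu$-strongly convex. The smoothing measure has mean zero, so Jensen's inequality gives
\[
 J(x_a)\le J_a(x_a)\le J_a(x^*)\le J(x^*)+La\sqrt n.
\]
Hence $\|x_a-x^*\|\le\nu$, and Assumptions~\ref{ass:lip}--\ref{ass:gain} hold with \eqref{eq:Gamma}. Take $k/\omega=\varepsilon^*$. By \eqref{eq:exp}, with probability at least $1-p$, $n$ fixed sinusoids bring the estimate permanently within $3\nu$ of $x^*$. The number of cycles is polynomial in $n$, $L$, $1/\mu$, $1/\nu$, and $1/p$.

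\subsection{The Rastrigin Function}
The objective $J(x)=\sum_i(x_i^2+10-10\cos2\pi x_i)$ has exponentially many local minima. The sawtooth design with $a=1/2$ gives
\[
 J_a(x)=\text{const}+\sum_i\bigl(x_i^2-10\,w_1\cos2\pi x_i\bigr),
\]
where $w_1=\int_0^1w(s)\cos2\pi s\dd s$. Since $0\le w\le c_n\le2$ and $w=c_n$ outside a set of measure $1/(2n)$, we have $|w_1|\le1/n$. For $n\ge400>40\pi^2$, the function $J_a$ is therefore $1$-strongly convex, and $x_a=0$. From any given initial estimate of polynomial size, most frequency vectors lead to a prescribed neighborhood of the global minimizer in polynomially many cycles.

\section{Conclusion}
Matched extremum seeking does not have to fill its perturbation cube. Along a given robust trajectory of the smoothed gradient flow, most frequency vectors give tracking for all time with a polynomial time-scale separation. This holds for locally Lipschitz objectives with a sawtooth, and for differences of convex functions with sinusoids. Cycling through polynomially many frequency vectors makes the averaging uniform over a ball of initial estimates. We have not determined the best exponent, or whether Assumption~\ref{ass:dc} is needed for sinusoids with one frequency vector. Plant dynamics and measurement noise are not treated.

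\appendices
\section{Proof of Lemma~\ref{lem:flats}}
\label{app:flats}
\begin{proof}
Let $\alpha$ be the left side of \eqref{eq:flats}, and let $x(V)$ attain the maximum. Fix $\alpha'<\alpha$. For a large integer $P$, define
\[
 \mathcal E=\Bigl\{(y_1,\dots,y_P)\in\F_q^{NP}:\sum_{j=1}^Pg(y_j)\ge P\alpha'\Bigr\}.
\]
By Markov's inequality, the density of $\mathcal E$ is at most $(e^{-\alpha'}\E_xe^{g(x)})^P$.

Draw $V_1,\dots,V_P\in\F_q^{N\times r}$ and $c_1,\dots,c_P\in\F_q^r$ independently and uniformly. For each fixed $c\in\F_q^r$, the variables
\[
 g\bigl(x(V_j)+V_jc_j+V_jc\bigr),\qquad j=1,\dots,P,
\]
are independent and identically distributed with mean $\alpha$. By the law of large numbers, with probability tending to one as $P\to\infty$, their sum is at least $P\alpha'$ for all $q^r$ values of $c$ simultaneously. On this event, $\mathcal E$ contains a translate of the column space of the $NP\times r$ matrix obtained by stacking the $V_j$. That matrix has rank $r$ with probability tending to one, and conditionally on this its column space is uniformly distributed. For large $P$, therefore, $\mathcal E$ contains translates of at least half of the $r$-dimensional subspaces.

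We pass to all subspaces by the random rotation trick, also used in \cite{klss}. Take the images of $\mathcal E$ under $K=\lfloor NPr\log_2q\rfloor+1$ independent uniform invertible linear maps. A given subspace has no translate in any of these images with probability at most $2^{-K}$. There are at most $q^{NPr}<2^K$ subspaces, so for some choice of maps the union of the images contains a translate of each. Theorem~\ref{thm:klss} yields
\[
 K\bigl(e^{-\alpha'}\E_xe^{g(x)}\bigr)^P\ge\exp(-NPq^{1-r}).
\]
Take logarithms, divide by $P$, and let $P\to\infty$ and then $\alpha'\to\alpha$.
\end{proof}

\section{Verification of Assumption~\ref{ass:gain}}
\label{app:gain}
Suppose first that $J_a$ is $\mu$-strongly convex. Solutions of the gradient flow then approach one another at rate $\mu$. Comparing $z$ with $x_a$ shows that the ball of radius $\|x_0-x_a\|+1$ about $x_a$ contains the unit neighborhood of $z$. Comparing $z$ with its time shifts gives
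\[
 \|z'(s)\|\le e^{-\mu s}\|\nabla J_a(x_0)\|\le Le^{-\mu s},
\]
so the length of $z$ is at most $L/\mu$. If $y$ satisfies \eqref{eq:pseudo}, then
\begin{equation}
 \frac{\mathrm d}{\mathrm ds}\|y-z\|\le-\mu\|y-z\|+d\quad\text{a.e.}
 \label{eq:contract}
\end{equation}
Hence $\|y-z\|\le(1+1/\mu)d$, which proves \eqref{eq:Gamma}.

Now suppose that $z(s)\to x_\infty$ and that $J_a$ is $\mu$-strongly convex on the ball of radius $3\epsilon$ about $x_\infty$. Let $\B$ contain the unit neighborhood of $z$. Choose $s_*$ such that $\|z(s)-x_\infty\|\le\epsilon$ for $s\ge s_*$. The speed of $z$ decays exponentially after $s_*$, so its length is finite. Since $\nabla J_a$ is Lipschitz on $\B$, Gr\"onwall's inequality gives $\|y-z\|\le\Gamma_0d$ up to time $s_*$, with $\Gamma_0$ independent of $y$ and $d$. After $s_*$, inequality \eqref{eq:contract} holds as long as $\|y-z\|\le2\epsilon$, and it gives $\|y-z\|\le(\Gamma_0+1/\mu)d$. Take $\Gamma\ge1$ at least as large as the length of $z$ and as $(\Gamma_0+1/\mu)\max\{1,1/\epsilon\}$. For $d\le1/\Gamma$, the last bound is at most $\epsilon$, so it persists for all time.

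\end{document}
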